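# Optimally Resilient Asymptotic Consensus against Malicious Agents in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider asymptotic consensus in a directed network where at most $f$ agents are malicious: they may send arbitrary data, but all their neighbors receive the same data. Relaying over many hops gives the largest possible resilience, but the algorithms that attain it enumerate exponentially many paths or candidate fault sets. We give an explicit deterministic algorithm of polynomial cost that succeeds on every synchronous network on which any deterministic algorithm succeeds. An agent needs to know only $f$, its own label, the labels of its in-neighbors, and an upper bound $n$ on all labels. Relayed messages are mixed by a fixed linear code, and the search for a message cover is replaced by a rank test. We also treat bounded delays, assuming a common clock and links that preserve message order. The same graph condition is tight if the delay bound is known, and the condition for Byzantine agents is tight if it is not. Both are attained at polynomial cost.

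## I. Introduction

Networked agents often have to agree on a real quantity although some of them have been compromised. Two types of adversaries are usually distinguished. A Byzantine agent may tell each neighbor something different. A malicious agent may lie arbitrarily, but it uses a broadcast medium, so all its neighbors hear the same lie. For both types, one would like an algorithm that asks as little as possible of the network and whose cost grows moderately with its size.

Mean subsequence reduced (MSR) algorithms are inexpensive per step, but they require well-connected graphs [2], [3]. Su and Vaidya [4] showed that multi-hop relaying weakens this requirement for Byzantine agents. Yuan and Ishii [1] developed the multi-hop weighted MSR (MW-MSR) algorithm for malicious agents. For unbounded relay range, they related its requirement to condition NC of Khan, Tseng, and Vaidya [5], which characterizes the directed graphs admitting binary consensus under local broadcast.

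This resilience has so far been expensive. The MW-MSR algorithm sends a value along every path of up to $l$ hops. Each node then computes minimum message covers, which are minimum hitting sets of these paths. The algorithm of [5] uses the whole topology and floods the network for every candidate fault set. For undirected graphs, an efficient algorithm is given in [6] under $2f$-connectivity, whereas the tight connectivity is $\lfloor 3f/2\rfloor+1$. Optimally resilient algorithms for Byzantine agents in directed graphs also enumerate paths or fault sets [8]–[10].

Linear iterations offer another way to carry information over many hops. In [12], [13], misbehaving agents are overcome or identified in $(2f+1)$-connected networks, using generic weights, knowledge of the network, and a search over fault sets. Network error correction [15], [16] uses the fact that an adversary with few channels can add only a few dimensions to the received data. These results concern the recovery of transmitted values, which condition NC does not in general permit.

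We show that the exponential cost can be removed with no loss of resilience and no randomization. Under the $f$-total malicious model, our contributions are the following.

1. For synchronous networks, an explicit deterministic algorithm achieves resilient asymptotic consensus on every directed graph satisfying condition NC, which is necessary. Nodes know only their in-neighbors' labels, their own label, $f$, and a bound $n$ on the labels. The bound on the consensus error is halved every $4n+2$ steps. Message lengths and computation are polynomial in $n$ and the number of halvings (Theorem 5.1).
2. For bounded delays, with a common clock and order-preserving links, we obtain tight conditions and algorithms of polynomial cost. Condition NC suffices when the delay bound is known. Otherwise, the condition for Byzantine agents is necessary and sufficient (Theorem 6.1).

To our knowledge, no deterministic algorithm of polynomial cost has been published for all directed graphs satisfying condition NC, even with known topology. Our polynomials have high degree, and we do not treat exact consensus with termination.

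The proof addresses two difficulties. First, one explicit code must have almost the generic rank [14] on every graph, including graphs with cycles. Topology-independent codes were studied in [17]. We construct one of polynomial size by counting the zeros of a Wronskian. This counting method comes from the subspace designs of Guruswami and Kopparty [18]. Its use in place of generic matrix entries comes from the work of Chatterjee, Ghosh, Gurjar, Raj, and Thierauf on bipartite matching [19]; see also [20]. We adapt it to linear systems on graphs. Second, adversaries who know a fixed code can cancel information even on paths that do not contain them. We show that any cancellation that stalls the algorithm yields another set of at most $f$ nodes that violates condition NC.

Section II states the problem, and Section III presents the algorithm. Section IV proves the rank properties of the code. Sections V and VI treat networks without and with delays. Section VII compares the results with those for MSR algorithms, and Section VIII concludes.

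## II. Preliminaries and Problem Formulation

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops, where $\mathcal V\subseteq\{1,\dots,n\}$. An edge $(j,i)$ means that node $i$ hears node $j$. The set of in-neighbors of $i$ is $\mathcal N_i^-$. For $\mathcal W\subseteq\mathcal V$, write
$$
\partial\mathcal W=\{j\notin\mathcal W:\ (j,i)\in\mathcal E\text{ for some }i\in\mathcal W\}.
$$
Node $i$ has a state $x_i[k]\in\mathbb R$. It knows $n$, $f$, $i$, and $\mathcal N_i^-$, and it can tell which in-neighbor sent each message.

### B. Communication and Threat Model

Until Section VI, the network is synchronous. At each time $k$, every node may broadcast one message, which all its out-neighbors receive before updating. Nodes may store earlier messages.

The nodes are divided into normal nodes $\mathcal N$ and malicious nodes $\mathcal A$. The normal nodes do not know this partition.

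**Definition 2.1 ($f$-total malicious model).** We have $|\mathcal A|\le f$. At each time, a malicious node broadcasts an arbitrary message or remains silent. All its out-neighbors receive the same message.

The malicious nodes may cooperate and may know the graph, the algorithm, and all states. No cryptographic assumption is made. A message of the wrong format is treated as missing.

### C. Resilient Asymptotic Consensus

**Definition 2.2.** An algorithm achieves *resilient asymptotic consensus* on $\mathcal G$ if the following hold for all initial states and all admissible sets and behaviors of malicious nodes.

1. *Safety:* Every normal state stays in $[\min_{i\in\mathcal N}x_i[0],\ \max_{i\in\mathcal N}x_i[0]]$.
2. *Agreement:* The normal states converge to a common limit.

We denote the consensus error and the magnitude of the initial states by
$$
\Delta[k]=\max_{i,j\in\mathcal N}|x_i[k]-x_j[k]|,\qquad R=\max_{i\in\mathcal N}|x_i[0]|.
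$$
The nodes do not know $R$.

### D. Graph Conditions

**Definition 2.3 (Condition NC).** The graph satisfies condition NC if there are no pairwise disjoint sets $\mathcal W_1,\mathcal W_2,\mathcal F_1,\mathcal F_2$, with $\mathcal W_1,\mathcal W_2$ nonempty, such that
$$
|\mathcal F_1|+|\mathcal F_2|\le f,\qquad |\partial\mathcal W_a\setminus\mathcal F_a|\le f\quad(a=1,2).\tag{1}
$$

In [1], [5], this condition is written with a partition $\mathcal L,\mathcal C,\mathcal R$ and a fault set $\mathcal F$. The two forms correspond through $\mathcal W_1=\mathcal L\setminus\mathcal F$, $\mathcal F_1=\mathcal L\cap\mathcal F$, $\mathcal W_2=\mathcal R\setminus\mathcal F$, and $\mathcal F_2=\mathcal R\cap\mathcal F$.

**Definition 2.4 (Condition BC).** The graph satisfies condition BC if there are no pairwise disjoint sets $\mathcal W_1,\mathcal W_2,\mathcal F$, with $\mathcal W_1,\mathcal W_2$ nonempty, such that
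$$
|\mathcal F|\le f,\qquad |\partial\mathcal W_a\setminus\mathcal F|\le f\quad(a=1,2).\tag{2}
$$

This is the condition of Tseng and Vaidya [8] for Byzantine consensus. It implies condition NC.

## III. Rank-Based Bisection Algorithm

The algorithm is a sequence of tests. In each test, a node picks a threshold and seeks proof that some normal node lies at or beyond it. If it finds such proof, it moves to the threshold.

### A. Thresholds

The nodes work with $w_i=\psi(x_i)$, where
$$
\psi(x)=\frac12+\frac{x}{2(1+|x|)}
$$
is an increasing bijection from $\mathbb R$ to $(0,1)$. Assigning a value to $w_i$ means assigning its preimage to $x_i$.

Tests are indexed by a level $h\ge1$ and a parity $\pi\in\{0,1\}$. The thresholds of test $(h,\pi)$ form the set
$$
\Theta_{h,\pi}=\{(4m+2\pi+1)2^{-h}:m\in\mathbb Z\}.
$$
Let $\theta(w)$ be the element of this set nearest to $w$, with ties resolved downward.

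Node $i$ announces a rounded state $d_i$, called its *declaration*. If $w_i$ is a multiple of $2^{-h}$, then $d_i=w_i$. Otherwise, $d_i$ is the midpoint of the two multiples of $2^{-h}$ that enclose $w_i$. Thus $d_i$ takes $h+2$ bits. It compares with every threshold as $w_i$ does, and $\theta(d_i)=\theta(w_i)$.

### B. The Code

Set
$$
b=4n^2,\qquad T=2n+1.\tag{3}
$$
Let $q$ be the smallest prime larger than $nb$, so that $q<8n^3$, and let $\mathbb F$ be the field with $q$ elements. In $\mathbb F$, take the distinct points $\beta_0=0$, $\alpha_j=j$, and $\beta_j=n+j$ for $1\le j\le n$.

To node $j$ and a vector $y$ with $b$ entries, associate the rational function
$$
\varphi_j(y)=\sum_{r=1}^{b}\frac{y_r}{(\xi-\alpha_j)^r}
$$
in the variable $\xi$. Let $P_{ij}\in\mathbb F^{b\times b}$ map $y$ to the first $b$ Taylor coefficients of $\varphi_j(y)$ at $\beta_i$. Explicitly,
$$
(P_{ij})_{sr}=(-1)^s\binom{r+s-1}{s}(\beta_i-\alpha_j)^{-r-s},\qquad 0\le s<b,\ \ 1\le r\le b.
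$$
The function $\varphi_j(y)$ is a polynomial of degree less than $b$ divided by $(\xi-\alpha_j)^b$. It can vanish to order $b$ at $\beta_i$ only if $y=0$, so $P_{ij}$ is invertible. The weight of edge $(j,i)$ is
$$
C_{ij}=P_{ii}^{-1}P_{ij}.\tag{4}
$$
It depends only on $i$, $j$, and $n$.

Finally, split the identity matrix of order $nbT$ into $nT$ blocks of $b$ rows. Denote them by $E_{j,t}$, where $1\le j\le n$ and $0\le t<T$.

### C. Update Rule

**Algorithm 1 (Rank-based bisection).** For $h=1,2,\dots$, and for $\pi=0,1$ at each level, every normal node $i$ runs the following test in rounds $t=0,\dots,T-1$.

1. *Declaration step.* Set $\theta_i=\theta(w_i)$ and broadcast $d_i$ in round $0$. If $w_i=\theta_i$, keep the state and wait for the next test.
2. *Classification step.* An in-neighbor $j$ with declaration $d_j$ is a *source* if $(d_j-\theta_i)(w_i-\theta_i)\le0$. It is a *relay* if it is not a source and $\theta(d_j)=\theta_i$. All other in-neighbors, including any without a declaration, are *ignored*.
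3. *Coding step.* Let $Y_j[t]\in\mathbb F^{b\times nbT}$ be the matrix received from $j$ in round $t$. It is taken to be zero if it is missing or if $t=0$. Put
$$
M_{ij}[t]=\begin{cases}E_{j,t}&\text{if $j$ is a source},\\ Y_j[t]&\text{if $j$ is a relay},\\ 0&\text{if $j$ is ignored}.\end{cases}
$$
In each round $t=1,\dots,T-1$, broadcast
$$
Y_i[t]=\sum_{j\in\mathcal N_i^-}C_{ij}M_{ij}[t-1].\tag{5}
$$
4. *Update step.* Stack all $M_{ij}[t]$, for $j\in\mathcal N_i^-$ and $0\le t<T$, into one matrix $M_i$. Node $i$ *passes* if
$$
\operatorname{rank}M_i>fbT.\tag{6}
$$
If it passes, it sets $w_i=\theta_i$. Otherwise it keeps its state.

In a synchronous network we add the *default rule*: a missing declaration is read as the declaration $0$. Every node then has one declaration, common to all its out-neighbors.

Test (6) replaces the question, asked in [1], [4], of whether $f$ nodes cover all the paths carrying extreme values. A broadcasting node contributes at most $bT$ rows to a test, so $f$ nodes cannot account for a rank above $fbT$.

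## IV. Rank Properties of Coded Multi-hop Communication

This section shows that the weights (4) transmit almost $bT$ dimensions for each disjoint path. The results hold for every directed graph without self-loops whose nodes lie in $\{1,\dots,n\}$.

Fix a set $\mathcal K\subseteq\mathcal V$ and a node $i\in\mathcal K$. Consider signals $y_v[t]\in\mathbb F^b$ that are free inputs for $v\notin\mathcal K$ and otherwise satisfy
$$
y_v[0]=0,\qquad y_v[t+1]=\sum_{u\in\mathcal N_v^-}C_{vu}y_u[t],\qquad v\in\mathcal K.\tag{7}
$$
The outputs are the signals $y_j[t]$ with $j\in\mathcal N_i^-$. Let $H$ be the matrix mapping inputs to outputs over $0\le t<T$. For $\mathcal X\subseteq\mathcal V\setminus\mathcal K$, let $H_{\mathcal X}$ consist of the columns belonging to the inputs at $\mathcal X$. Define
$$
\kappa=\min\{|\partial\mathcal W|:\ i\in\mathcal W\subseteq\mathcal K\}.\tag{8}
$$

**Proposition 4.1.** *The system (7) has the following properties.*

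*(a) If $i\in\mathcal W\subseteq\mathcal K$ and $\mathcal X\subseteq\mathcal V\setminus\mathcal K$, then*
$$
\operatorname{rank}H_{\mathcal X}\le bT\min\{|\mathcal X|,\ |\partial\mathcal W\cap(\mathcal K\cup\mathcal X)|\}.
$$

*(b) We have $\operatorname{rank}H>(\kappa-1)bT$.*

For part (b) we need a Wronskian estimate of the type used in [18]–[20].

**Lemma 4.1.** *Let $\mathbb K$ be a field containing $\mathbb F$, and let $\mathcal U\subseteq\{1,\dots,n\}$ have $s\ge1$ elements. For $v\in\mathcal U$, let $g_v=\varphi_v(y_v)$ with $0\ne y_v\in\mathbb K^b$. Let $\gamma_1,\dots,\gamma_m$ be distinct points among $\beta_0,\dots,\beta_n$. Suppose that for each $a$, some nontrivial $\mathbb K$-linear combination of the $g_v$ vanishes to order at least $e_a$ at $\gamma_a$. Then*
$$
\sum_{a=1}^m(e_a-s+1)<s(b+s-1).
$$

*Proof.* Each $g_v$ has exactly one pole, and these poles are distinct. Hence the $g_v$ are linearly independent. Consider their Wronskian
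$$
\omega=\det\big[g_v^{(r)}\big]_{0\le r<s,\ v\in\mathcal U},
$$
where derivatives are taken with respect to $\xi$. A change of basis in their span multiplies $\omega$ by a nonzero constant.

We first check that $\omega\ne0$. Multiplying every $g_v$ by $p=\prod_{v\in\mathcal U}(\xi-\alpha_v)^b$ multiplies $\omega$ by $p^s$. It produces independent polynomials of degree less than $sb<q$. Their span has a monic basis with degrees $\delta_1<\dots<\delta_s<q$. In the Wronskian of this basis, the coefficient of $\xi^{\sum_a\delta_a-s(s-1)/2}$ is the Vandermonde product $\prod_{a<c}(\delta_c-\delta_a)$. This is nonzero modulo $q$.

Column $v$ of the determinant has a pole only at $\alpha_v$, of order at most $b+s-1$. All entries vanish at infinity. Therefore $\omega$ has fewer than $s(b+s-1)$ finite zeros, counted with multiplicity.

For each $a$, take the combination vanishing at $\gamma_a$ as one element of a basis. Its column vanishes there to order at least $e_a-s+1$, and the other columns have no pole there. So $\omega$ vanishes to at least that order at $\gamma_a$. Summing over $a$ gives the claim. ∎

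*Proof of Proposition 4.1.* (a) The matrix $H_{\mathcal X}$ has $bT|\mathcal X|$ columns, which gives the first bound. For the second, set the inputs outside $\mathcal X$ to zero. By (7), the signals on $\mathcal W$ are linear functions of those on $\partial\mathcal W$. So are the outputs, since $\mathcal N_i^-\subseteq\mathcal W\cup\partial\mathcal W$. The nodes of $\partial\mathcal W$ outside $\mathcal K\cup\mathcal X$ carry zero signals, and each remaining node carries $bT$ scalars.

(b) The case $\kappa=0$ is trivial, so let $\kappa\ge1$.

*Step 1: Disjoint paths.* Suppose that $\mathcal Q\subseteq\mathcal V\setminus\{i\}$ meets every path from $\mathcal V\setminus\mathcal K$ to $\mathcal N_i^-$ that avoids $i$. Let $\mathcal W$ be the set of nodes from which $i$ is reachable once $\mathcal Q$ is deleted. Then $i\in\mathcal W\subseteq\mathcal K$ and $\partial\mathcal W\subseteq\mathcal Q$, so $|\mathcal Q|\ge\kappa$. By Menger's theorem, there are $\kappa$ vertex-disjoint paths from $\mathcal V\setminus\mathcal K$ to $\mathcal N_i^-$, where a path may be a single node. Shorten them so that only their first nodes lie outside $\mathcal K$. Let $\mathcal I$ be the set of these first nodes.

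*Step 2: Rank of the transfer matrix.* Pass to the generating functions $y_v=\sum_ty_v[t]z^t$. By (4), the system (7) reads
$$
P_{vv}y_v=z\sum_{u\in\mathcal N_v^-}P_{vu}y_u,\qquad v\in\mathcal K.\tag{9}
$$
Its transfer matrix has the form
$$
\Phi(z)=D+zS(I-zA)^{-1}B,
$$
where $A,B,S,D$ are constant matrices and $A$ has order $b|\mathcal K|\le nb$. We claim that $\Phi$ has rank at least $\kappa b-2n^2$ over $\mathbb K=\mathbb F(z)$.

Suppose not. The inputs over $\mathbb K$ supported on $\mathcal I$ form a space of dimension $\kappa b$, and those with zero output form a subspace of dimension greater than $2n^2$. Imposing $2n^2$ further linear conditions, we find a nonzero input in this subspace such that $\sum_{u\in\mathcal I}\varphi_u(y_u)$ vanishes to order at least $2n^2$ at $\beta_0$.

Let $(y_v)$ be the corresponding solution of (9). Put $\mathcal U=\{v:y_v\ne0\}\subseteq\mathcal K\cup\mathcal I$ and $s=|\mathcal U|$. Equation (9) says that, for each $v\in\mathcal K$, the function
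$$
\varphi_v(y_v)-z\sum_{u\in\mathcal N_v^-}\varphi_u(y_u)
$$
vanishes to order at least $b$ at $\beta_v$. This is a nontrivial combination of the functions indexed by $\mathcal U$ whenever $v$ or one of its in-neighbors belongs to $\mathcal U$.

There are at least $s$ such nodes $v\in\mathcal K$. Every node of $\mathcal U\cap\mathcal K$ is one. For each $u\in\mathcal U\cap\mathcal I$, follow the path starting at $u$. Its last node is an output and so is not in $\mathcal U$. Its first node outside $\mathcal U$ belongs to $\mathcal K$ and has an in-neighbor in $\mathcal U$. Since the paths are disjoint, this gives $|\mathcal U\cap\mathcal I|$ further nodes.

Apply Lemma 4.1 to $s$ of these points $\beta_v$ and to $\beta_0$. We obtain
$$
s(b-s+1)+(2n^2-s+1)<s(b+s-1),
$$
that is, $2n^2<2s^2-s-1$. This contradicts $s\le n$ and proves the claim.

*Step 3: Finite horizon.* Let $\rho=\kappa b-2n^2$, and choose a nonsingular $\rho\times\rho$ submatrix $\Phi'=D'+zS'(I-zA)^{-1}B'$ of $\Phi$. The Schur complement formula gives
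$$
\det(I-zA)\det\Phi'(z)=\det\begin{bmatrix}I-zA&-zB'\\ S'&D'\end{bmatrix}.
$$
The right side is a nonzero polynomial of degree at most $nb$, and $\det(I-zA)$ has constant term $1$. Thus $\det\Phi'$ vanishes at $z=0$ to order at most $nb$. Over the power series ring $\mathbb F[[z]]$, the Smith form of $\Phi'$ is therefore $\operatorname{diag}(z^{\nu_1},\dots,z^{\nu_\rho})$ with $\sum_a\nu_a\le nb$.

The matrix $H$ represents the action of $\Phi$ on power series modulo $z^T$. Hence
$$
\operatorname{rank}H\ \ge\ \sum_{a=1}^{\rho}\max\{T-\nu_a,0\}\ \ge\ \rho T-nb\ =\ \kappa bT-\tfrac12bT-nb.
$$
Since $T>2n$, this exceeds $(\kappa-1)bT$. ∎

## V. Synchronous Network

### A. Analysis of One Test

We first show that a node never moves outside the range of the normal states. For use in Section VI, we allow messages to be lost.

**Lemma 5.1.** *Suppose that $|\mathcal A|\le f$, that every node issues at most one message per round, and that each out-neighbor receives either that message or nothing. Senders whose declarations are not received are ignored. If a normal node $i$ passes, then $\theta_i$ lies between the smallest and largest values $w_j$, $j\in\mathcal N$, at the start of the test.*

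The lemma covers synchronous executions with the default rule, since a silent malicious node can then be regarded as declaring $0$.

*Proof.* By symmetry, let $w_i<\theta_i$. Suppose that all normal values are below $\theta_i$. Let $\mathcal K$ be the set of normal nodes with threshold $\theta_i$.

All members of $\mathcal K$ that receive the declaration of a node $j$ classify it in the same way. Thus, for each $j\in\mathcal A$ and each $t$, there is a matrix $Z_j[t]$ such that $M_{vj}[t]\in\{Z_j[t],0\}$ for all out-neighbors $v\in\mathcal K$ of $j$. The rows of all the $Z_j[t]$ span a space of dimension at most $fbT$.

A normal node is never a source for a member of $\mathcal K$, and it is a relay only if it belongs to $\mathcal K$. By (5) and induction on $t$, every row of $M_{vj}[t]$ with $v\in\mathcal K$ lies in this space. Hence node $i$ does not pass. ∎

The next lemma describes what a failure to pass implies about the graph.

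**Lemma 5.2.** *Consider a synchronous test in which every node has a declaration and all normal nodes have the same threshold $\theta^*$. Let $\mathcal L$ be the set of nodes whose declarations are below $\theta^*$. If a normal node $i\in\mathcal L$ does not pass, then there are disjoint sets $\mathcal W,\mathcal F\subseteq\mathcal L$ such that*
$$
i\in\mathcal W,\qquad|\mathcal F|\le|\mathcal A\cap\mathcal L|,\qquad|\partial\mathcal W\setminus\mathcal F|\le f.
$$
*The same holds for the set of nodes whose declarations are above $\theta^*$.*

*Proof.* Put $\mathcal K=\mathcal L\cap\mathcal N$, $\mathcal B=\mathcal L\cap\mathcal A$, and $\mathcal X=\mathcal V\setminus\mathcal L$. Members of $\mathcal K$ treat one another as relays and treat the nodes of $\mathcal X$ as sources. For a node of $\mathcal B$, they all use the same matrices, which are zero if it is ignored.

Each column of (5) is thus a trajectory of (7), and
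$$
M_i=H_{\mathcal X}E_{\mathcal X}+H_{\mathcal B}Z.
$$
Here $E_{\mathcal X}$ stacks the blocks $E_{j,t}$ with $j\in\mathcal X$, and $Z$ is chosen by the adversaries. Since $E_{\mathcal X}E_{\mathcal X}^{\top}=I$, we have
$$
H_{\mathcal X}=M_iE_{\mathcal X}^{\top}-H_{\mathcal B}ZE_{\mathcal X}^{\top}.
$$
Every column of $H=[H_{\mathcal X}\ \ H_{\mathcal B}]$ therefore lies in the sum of the column spaces of $M_i$ and $H_{\mathcal B}$. This gives
$$
\operatorname{rank}H\le\operatorname{rank}M_i+\operatorname{rank}H_{\mathcal B}.\tag{10}
$$

Let $\mathcal W$ attain the minimum $\kappa$ in (8), and put $\mu=\min\{|\mathcal B|,|\partial\mathcal W\cap\mathcal L|\}$. Since $i$ does not pass, (10) and Proposition 4.1 yield
$$
(\kappa-1)bT<fbT+\mu bT.
$$
Hence $\kappa-\mu\le f$. Any set $\mathcal F$ of $\mu$ nodes from $\partial\mathcal W\cap\mathcal L$ has the required properties. The other side is symmetric. ∎

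**Remark 5.1.** The set $\mathcal F$ need not consist of malicious nodes. Suppose that a normal node $v$ hears only a source $u$ and a malicious relay $a$. By sending $-C_{va}^{-1}C_{vu}E_{u,t}$ in round $t\ge1$, node $a$ makes $Y_v[t+1]=0$. It thereby erases a path that does not contain it, so counting the paths that avoid $\mathcal A$ is not enough. Lemma 5.2 accounts for such an attack as if $v$ had been the faulty node. This suffices because condition NC concerns every set of at most $f$ nodes.

### B. Consensus Analysis

We can now state the main result.

**Theorem 5.1.** *Consider a synchronous directed network $\mathcal G$ under the $f$-total malicious model. A deterministic algorithm achieving resilient asymptotic consensus on $\mathcal G$ exists if and only if $\mathcal G$ satisfies condition NC. In that case, Algorithm 1 with the default rule achieves it, and for every integer $h\ge1$,*
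$$
\Delta[k]\le 2(1+R)^2\,2^{-h}\qquad\text{for all }k\ge(4n+2)h.\tag{11}
$$
*At level $h$, each message of a normal node has $O(n^6\log n+h)$ bits. Each test costs a node $O(n^{12})$ operations in $\mathbb F$, one rounding of its state, and $O(n)$ operations on $O(h)$-bit numbers.*

The necessity holds even for algorithms that know $\mathcal G$ and have unlimited resources.

*Proof.* *(Necessity)* We adapt the argument of [5] to asymptotic consensus. Take sets satisfying (1), and let $\mathcal A_a=\partial\mathcal W_a\setminus\mathcal F_a$. Define three executions.

- In execution $0$, the malicious set is $\mathcal F_1\cup\mathcal F_2$. The nodes of $\mathcal W_1$ start at $0$, and all other normal nodes start at $1$. Each node of $\mathcal F_a$ broadcasts what it broadcasts in execution $a$.
- In execution $a\in\{1,2\}$, the malicious set is $\mathcal A_a$, and all normal nodes start at $a-1$. Each node of $\mathcal A_a$ broadcasts what it broadcasts in execution $0$.

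These executions are well defined. At each time, the past determines the messages of all normal nodes. Since $\mathcal F_a$ is normal in execution $a$, this fixes all messages of execution $0$. These in turn fix the remaining messages of executions $1$ and $2$.

The nodes of $\mathcal W_a$ are normal in executions $0$ and $a$, with the same initial states. Their in-neighbors lie in $\mathcal W_a\cup\mathcal F_a\cup\mathcal A_a$. By induction on time, they receive the same messages in both executions. Safety keeps them at $a-1$ in execution $a$. So agreement fails in execution $0$.

*(Sufficiency)* By Lemma 5.1, the interval spanned by the normal states never grows. This proves safety.

We show by induction that after level $h$, the normal values $w_i$ lie in an interval $[m2^{-h},(m+1)2^{-h}]$ with $m\in\mathbb Z$. For $h=0$, take $[0,1]$. Assume the claim for $h-1$, and let $\theta^*$ be the midpoint of that interval. It is an odd multiple of $2^{-h}$, so it belongs to $\Theta_{h,\pi}$ for one parity $\pi$. Consecutive elements of this set are $4\cdot2^{-h}$ apart, while all normal values remain within $2^{-h}$ of $\theta^*$. Hence all normal nodes use $\theta^*$ in test $(h,\pi)$.

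Suppose that a normal node below $\theta^*$ and a normal node above $\theta^*$ both fail to pass this test. Apply Lemma 5.2 to each side. The two sides are disjoint, so we obtain pairwise disjoint sets $\mathcal W_1,\mathcal F_1,\mathcal W_2,\mathcal F_2$, with $\mathcal W_1,\mathcal W_2$ nonempty, such that
$$
|\mathcal F_1|+|\mathcal F_2|\le|\mathcal A|\le f,\qquad|\partial\mathcal W_a\setminus\mathcal F_a|\le f\quad(a=1,2).
$$
This contradicts condition NC. Thus all normal nodes on at least one side move to $\theta^*$. The normal values then lie in one closed half of the interval, which completes the induction.

Each level takes $2T=4n+2$ steps, and $\psi'\ge1/(2(1+R)^2)$ on $[-R,R]$. This gives (11). The intervals spanned by the normal states are nested and shrink to a point, so agreement holds.

A coded message has $nb^2T=O(n^6)$ entries of $O(\log n)$ bits. The matrix $M_i$ has at most $nbT=O(n^4)$ rows and columns, so Gaussian elimination takes $O(n^{12})$ field operations. This dominates the cost of (4) and (5). ∎

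## VI. Network with Time Delays

We now let a message broadcast at time $k$ reach each out-neighbor at some time in $\{k,\dots,k+\tau\}$. The adversaries choose the delay separately for each message and receiver. As in [1], the bound also applies to a link whose sender is malicious.

**Assumption 6.1.** The normal nodes can read the common time $k$. Every link delivers messages in the order in which they were sent.

Messages carry no trusted time stamps. A malicious node can therefore time a message so that it meets a deadline at some neighbors and misses it at others. We handle this by running several copies of each test with different deadlines.

**Algorithm 2 (Test with staggered deadlines and parameter $\sigma$).** Let $J=3fT+1$. Each normal node runs $J$ copies of the test, all starting from its current state.

1. Each round occupies a slot of $J(\sigma+1)$ time steps. At the first step $k_0$ of the slot, the node broadcasts one packet containing its $J$ messages. It sends the packet even if it is empty.
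2. The $r$th packet ever received from a neighbor is taken as that neighbor's packet for the $r$th slot.
3. Copy $c\in\{1,\dots,J\}$ uses the $c$th message of this packet if the packet arrives by time $k_0+c(\sigma+1)-1$. Otherwise it treats the message as missing.
4. After $T$ slots, the node moves to its threshold if it passes in more than $fT$ copies.

If $\tau$ is known, the nodes carry out the tests of Algorithm 1 in this way, with $\sigma=\tau$ and with the default rule.

If $\tau$ is unknown, they drop the default rule and use growing timeouts, as is customary under partial synchrony [21]. They work in stages $m=1,2,4,\dots$. Stage $m$ starts from the current states, sets $\sigma=m$, and runs levels $1,\dots,m$.

**Theorem 6.1.** *Consider a directed network $\mathcal G$ with delays bounded by $\tau$, under Assumption 6.1 and the $f$-total malicious model.*

*(a) If $\tau$ is known, a deterministic algorithm achieving resilient asymptotic consensus exists if and only if $\mathcal G$ satisfies condition NC. In that case the scheme above achieves it, and $\Delta[k]\le2(1+R)^22^{-h}$ after $O((f+1)n^2(\tau+1)h)$ steps.*

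*(b) A single deterministic algorithm achieving resilient asymptotic consensus for every $\tau$ exists if and only if $\mathcal G$ satisfies condition BC. In that case the staged scheme achieves it, and $\Delta[k]\le2(1+R)^22^{-h}$ after $O((f+1)n^2(\tau+h)^2)$ steps.*

*In both cases, the packet lengths and the arithmetic per test are $O(J)$ times the bounds in Theorem 5.1.*

The proof is given in the Appendix.

**Remark 6.1.** The sufficiency of condition BC at exponential cost follows from [9], which allows unbounded delays and needs no clock. Its necessity for undirected broadcast networks is essentially the result of [11]. The main point of part (b) is the polynomial cost. Part (a) shows that, under Assumption 6.1, delays with a known bound require no additional edges.

## VII. Discussions on Graph Conditions and Cost

### A. Relation to Robustness with $l$ Hops

We recall the notion introduced in [1]. Take a set $\mathcal F$ of at most $f$ nodes and disjoint nonempty sets $\mathcal V_1,\mathcal V_2$. Let $\mathcal Z_a$ consist of the nodes of $\mathcal V_a$ reached from outside $\mathcal V_a$ by $r$ paths of at most $l$ hops that share only their last node and have no intermediate node in $\mathcal F$. The graph is *$(r,s)$-robust with $l$ hops* if, for all such choices, $\mathcal Z_1=\mathcal V_1$, or $\mathcal Z_2=\mathcal V_2$, or $|\mathcal Z_1|+|\mathcal Z_2|\ge s$.

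The sufficient conditions in [1] are $(f+1,f+1)$-robustness without delays and $(2f+1,1)$-robustness with delays. Our theorems cover these graphs for all relay ranges at once.

**Proposition 7.1.** *For every $l$, $(f+1,f+1)$-robustness with $l$ hops implies condition NC, and $(2f+1,1)$-robustness with $l$ hops implies condition BC.*

*Proof.* Given sets satisfying (1), take $\mathcal V_a=\mathcal W_a\cup\mathcal F_a$ and $\mathcal F=\mathcal F_1\cup\mathcal F_2$. Consider an admissible path ending in $\mathcal W_a$. Its last node outside $\mathcal W_a$ lies in $\partial\mathcal W_a$. This node is not in $\mathcal F_a$, because a node of $\mathcal F_a$ can be neither its first node nor an intermediate one. So at most $f$ such paths can share only their last node. For $r=f+1$ we get $\mathcal Z_a\subseteq\mathcal F_a$, and all three alternatives fail.

Given sets satisfying (2), take $\mathcal V_a=\mathcal W_a$. Since $|\partial\mathcal W_a|\le2f$, both sets $\mathcal Z_a$ are empty for $r=2f+1$. ∎

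For undirected graphs with $1\le f<|\mathcal V|$, both conditions have simple forms. Condition NC means minimum degree at least $2f$ and connectivity at least $\lfloor3f/2\rfloor+1$ [5], [6]. Condition BC means at least $3f+1$ nodes and connectivity at least $2f+1$ [7], [8].

### B. An Example

Let $f=1$. Take two complete graphs on $2m$ nodes each, and join them by two vertex-disjoint undirected paths with $2m$ internal nodes each. The resulting graph has $n=8m$ nodes. It is 2-connected and hence satisfies condition NC.

Split it into two halves at the middle edges of the paths. Start one half at $0$ and the other at $1$, with no attack. Within each half, the endpoints of the two middle edges are $2m+1$ hops apart. If $l\le m$, all messages that a given node receives from the other half are covered by a single node. The MW-MSR algorithm discards them, and no state changes.

That algorithm therefore needs $l>m$. Each node of the complete subgraphs then receives at least $(2m-1)!/(m-1)!\ge m^m$ messages per iteration. Algorithm 1 has the polynomial cost stated in Theorem 5.1.

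The example also shows that a time bound linear in $n$ cannot be avoided. During the first $m$ steps, no information from the other half reaches either complete subgraph. By safety, no algorithm can reduce the consensus error in that time.

### C. Limitations

The exponents in Theorem 5.1 are large and have not been optimized. When a small relay range suffices, the MW-MSR algorithm is much cheaper. Algorithm 1 also stores the messages of a whole test, whereas an MSR update keeps only the state.

The analysis relies on broadcast and on a bound on the total number of adversaries. A Byzantine node can contribute different rows to different neighbors, and Lemma 5.1 then fails.

## VIII. Conclusion

We have shown that under the $f$-total malicious model, the full resilience of multi-hop communication is available deterministically, at polynomial cost, and without knowledge of the topology beyond the in-neighbors. An explicit linear code takes the place of path enumeration, and a rank test takes the place of message covers. With a common clock and order-preserving links, the method also attains the tight conditions for known and unknown delay bounds. Two questions left open here are how far the message size can be reduced, and whether exact consensus with termination can be reached deterministically at polynomial cost on all directed graphs satisfying condition NC.

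## Appendix: Proof of Theorem 6.1

*(Necessity)* Executions with zero delays are admissible, so the necessity in part (a) follows from Theorem 5.1.

For part (b), take sets satisfying (2), and suppose that one algorithm works for every $\tau$. Consider the execution with zero delays in which $\mathcal F$ is malicious and silent, $\mathcal W_1$ starts at $0$, and all other normal nodes start at $1$. By agreement, there are $a\in\{1,2\}$ and a time $k^*$ at which some node of $\mathcal W_a$ has a state different from $a-1$.

In a second execution, let $\tau=k^*+1$, and let all normal nodes start at $a-1$. The malicious set is $\partial\mathcal W_a\setminus\mathcal F$, and its members repeat their broadcasts from the first execution. The nodes of $\mathcal F$ are now normal, but all their messages are delayed by $\tau$. All other delays are zero.

Up to time $k^*$, the nodes of $\mathcal W_a$ receive the same messages at the same times in both executions. One of them therefore leaves $a-1$ in the second execution, which violates safety.

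*(Sufficiency)* Consider a test run with $\sigma\ge\tau$. Every normal packet meets all deadlines of its slot. Call a copy *spoiled* if, in that copy, some malicious packet is on time for one normal receiver and late for another.

By Assumption 6.1, the $r$th packet of a node is the same for all receivers. If it is sent at time $k$, it arrives everywhere between $k$ and $k+\tau$. Receivers can disagree only about a deadline in $\{k,\dots,k+\tau-1\}$. The deadlines of a slot are $\sigma+1>\tau$ steps apart, so the packet spoils at most one copy. A test involves at most $fT$ malicious packets. Hence at most $fT$ copies are spoiled, and at least $2fT+1$ are not. Each unspoiled copy is a synchronous execution of the test for some choice of malicious messages.

*Part (a).* A node that moves has passed in more than $fT$ copies, and thus in an unspoiled one. By Lemma 5.1, it stays within the range of the normal states.

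Suppose that all normal nodes use the same threshold $\theta^*$. By the proof of Theorem 5.1, in each unspoiled copy either all normal nodes below $\theta^*$ pass or all normal nodes above $\theta^*$ pass. One of these alternatives holds in at least $fT+1$ copies. All normal nodes on that side move to $\theta^*$.

The induction on levels in Theorem 5.1 now applies unchanged. Each level takes $2TJ(\tau+1)$ steps, which gives the time bound.

*Part (b).* Whatever the value of $\sigma$, each copy receives either a neighbor's unique message for the round or nothing. Missing declarations are ignored. So Lemma 5.1 applies to every copy in every stage, and the interval spanned by the normal states never grows.

Now take a stage $m\ge\tau$, a test in which all normal nodes use the same threshold $\theta^*$, and an unspoiled copy. Let $\mathcal A_0$ be the set of malicious nodes whose declarations reach no normal node in this copy. These nodes are ignored by all normal nodes. The copy is therefore a synchronous test on the graph with $\mathcal A_0$ deleted, in which every node has a declaration.

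Suppose that normal nodes on both sides of $\theta^*$ fail to pass. Lemma 5.2, applied to the smaller graph, gives pairwise disjoint sets $\mathcal W_1,\mathcal F_1,\mathcal W_2,\mathcal F_2\subseteq\mathcal V\setminus\mathcal A_0$, with $\mathcal W_1,\mathcal W_2$ nonempty, such that
$$
|\mathcal F_1|+|\mathcal F_2|\le f-|\mathcal A_0|,\qquad|\partial\mathcal W_a\setminus(\mathcal A_0\cup\mathcal F_a)|\le f\quad(a=1,2).
$$
Here $\partial$ refers to $\mathcal G$. Then $\mathcal F=\mathcal A_0\cup\mathcal F_1\cup\mathcal F_2$ satisfies (2), which contradicts condition BC. As in part (a), all normal nodes on one side pass in at least $fT+1$ copies and move to $\theta^*$.

Every stage starts with the normal values $w_i$ in $[0,1]$. The induction on levels therefore gives $\Delta[k]\le2(1+R)^22^{-m}$ from the end of any stage $m\ge\tau$ onward. This proves agreement.

Stage $m$ lasts $2mTJ(m+1)$ steps, and the first stage with $m\ge\max\{\tau,h\}$ has $m<2\max\{\tau,h\}$. Summing over the stages up to this one gives the stated time bound. ∎
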